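\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\BR}{\boldsymbol{R}}
\newcommand{\Br}{\boldsymbol{r}}
\newcommand{\Bs}{\boldsymbol{s}}
\newcommand{\Bv}{\boldsymbol{v}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\BD}{\dot{\boldsymbol{D}}}

\title{\bf Recovering relative risks from inactivity time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inactivity time, or lost lifespan, describes the subjects who fail before a given time point and leaves out what proportion of each group they make up. It is nevertheless read as a measure of prognosis. In this paper, we study when it determines prognosis in the transformation model, with the link, the time scale and the regression function all unknown. We prove that the quantiles of inactivity time determine every relative risk as soon as there are three risk levels, under conditions that cover the Cox model, the log-normal model and the usual frailty models other than proportional odds. Two levels never suffice. Within an analytic class of links, the only exceptions are the powers of the proportional odds model, where benefit cannot be told from harm. For three groups under right censoring, we propose an asymptotically normal estimator that uses no link function, no smoothing and no covariates of the survivors. We also find the minimax rate for a small event probability $p$, and show that the estimator attains it. For the Cox model with $n$ subjects the rate is $(np^5)^{-1/2}$.
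\end{abstract}

\section{Introduction}

Time-to-event outcomes are usually reported through hazards or survival probabilities, although patients often find an answer in years easier to understand. Summaries on the time scale include the expected years lost before a fixed time (Andersen, 2013) and the inactivity time $t_0-T$ of a subject whose event time $T$ precedes $t_0$ (Nanda et al., 2003). Balmert and Jeong (2017) developed nonparametric inference for the quantiles of inactivity time, and Balmert et al.\ (2020) introduced a regression model for them. The latter authors read a longer lost lifespan as a worse prognosis, and suggested using it to tell a patient how many years a treatment would save. They regarded the Cox and accelerated failure time models as describing different summaries, not directly comparable with theirs.

The prognostic reading meets a basic obstacle. If the distribution function of $T$ up to $t_0$ is multiplied by an arbitrary function of the covariates, no quantile of inactivity time changes. A treatment that prevents nine deaths out of ten can therefore have the same inactivity times as a placebo. The missing factor is easily estimated when covariates are known for the whole cohort. It is not directly observable in a registry of cases, or when a marker of unknown prevalence is measured only on those who fail. The estimating equation of Balmert et al.\ (2020) itself uses covariates only from subjects with an observed event. This raises the question of how much prognosis the summary contains.

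In this paper, we show that under the transformation model it typically contains all of the prognosis up to $t_0$, apart from one overall constant. The link, the time scale and the regression function can all be unknown, and three risk levels are necessary and sufficient. The proportional odds model is an exception, with a twin that has the same inactivity times and ranks the patients in the opposite order. Our proof leads to an estimator of the relative risks, and to the exact order of its error under heavy censoring.

The closest statistical work concerns right truncation, where a distribution is nonparametrically identified only up to a constant (Lagakos et al., 1988). Regression methods model the reversed hazard (Kalbfleisch and Lawless, 1991) or specify the link, as in the Cox model (Finkelstein et al., 1993; Vakulenko-Lagun et al., 2020; see also Zilberstein et al., 2026). For an unknown link, the identification results of Elbers and Ridder (1982), Ridder (1990) and Horowitz (1996) start from the untruncated conditional distributions. Lewbel and Linton (2002) and Zhang et al.\ (2016) identify additive error models under truncation or selection, with a known response scale and a continuous regressor. If the risk index fills an interval, our identification problem is, after taking logarithms, a functional equation studied by Lundberg (1977). With three risk levels there is no continuous index to vary, and a different argument is needed. We start from an idea in measurement theory, that curves which can be made parallel give rise to commuting maps (Levine, 1970). What we add is that this commutation determines the unknown denominators, together with the resulting statistical theory.

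Section 2 sets out the model and the identification theorem. Section 3 gives the estimator and its limiting distribution, and Section 4 the minimax rate under heavy censoring. Section 5 applies the results to standard survival models, and Section 6 concludes. The proofs are in Appendices A--C.

\section{Quantile Inactivity Time and Relative Risk}

Let $T$ be an event time and $Z$ a covariate of any type, and write $F(t|z)=P(T\le t|Z=z)$. For a fixed $t_0$, put $H(t|z)=F(t|z)/F(t_0|z)$, $0\le t\le t_0$. The $\lambda$-quantile of $t_0-T$, given $T\le t_0$ and $Z=z$, is
$$\theta_{\lambda|t_0}(z)=t_0-H^{-1}(1-\lambda|z).$$
Knowing these quantiles for all $\lambda$ is the same as knowing $H$. Earlier choices of $t_0$ add nothing, since $H$ determines their quantiles too.

Consider a patient whose years lost under $z$ equal $\theta_{\lambda|t_0}(z)$, and let $R=F(t_0|z^*)/F(t_0|z)$ be the relative risk of a treatment $z^*$. If the patient keeps the same rank in the distribution of $T$, the number of years saved before $t_0$ is
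\begin{equation}\label{eq:saved}
\theta_{\lambda|t_0}(z)-\theta_{\lambda^*|t_0}(z^*),\qquad \lambda^*=\max\{0,\,1-(1-\lambda)/R\}.
\end{equation}
Thus the relative risk is what is needed to turn inactivity times into years saved.

We assume the transformation model
\begin{equation}\label{eq:model}
F(t|z)=\Psi\{r(z)\Lambda(t)\},\qquad 0\le t\le t_0 .
\end{equation}
The risk index $r(z)$ is positive. The time scale $\Lambda$ and the link $\Psi:[0,\infty)\to[0,1]$ are continuous, strictly increasing and zero at the origin. All three functions are unknown. The Cox model has $\Psi(x)=1-e^{-x}$, and accelerated failure time models have $\Lambda(t)=t$. A special role is played by links of the form
\begin{equation}\label{eq:dagum}
\Psi(x)=b\,x^a(1+cx^\rho)^{-a/\rho},\qquad a,b,\rho>0,\quad c\in\mathbb R,
\end{equation}
which we call Dagum links (Dagum, 1977). For $c>0$ they say that $F$ is a constant times a power of a proportional odds model. We use either of two conditions on the true link.
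\begin{enumerate}
\item[(A)] Near the origin,
$$\Psi(x)=b\,x^a\{1+cx^\rho+\eta(x)\}^{-a/\rho},\qquad \eta(x)=\gamma x^m+O(x^{m+1}),$$
where $a,b>0$, $c\ne0$, $\gamma\ne0$, $1\le\rho<m$ are integers, and $\eta$ is infinitely differentiable on an interval $[0,x_0]$.
\item[(B)] On $(0,\infty)$ the link is real analytic with $\Psi'>0$, and $\int_0^\infty x^j\,d\Psi(x)<\infty$ for all $j\ge1$.
\end{enumerate}
The integer $m$ is the order at which the link first departs from a Dagum link. The Cox link satisfies (A) with $a=\rho=1$ and $m=2$, and the log-normal link satisfies (B).

\begin{theorem}\label{th:id}
Under model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item Suppose that $r(z)$ takes at least three values and that $\Psi$ satisfies (A) or (B). If a transformation model $\tilde F$ has the same quantile inactivity times at $t_0$, then there is a single constant $\kappa$ such that
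$$\tilde F(t|z)=\kappa F(t|z)\qquad\text{for all }z\text{ and }t\le t_0 .$$
In particular, all relative risks and the years saved \eqref{eq:saved} are identified.
\item Suppose that $r$ is bounded and that \eqref{eq:dagum} holds for $0\le x\le\Lambda(t_0)\sup r$. Then some transformation model $\tilde F$ has the same quantile inactivity times and the opposite order of risks: for $0<t\le t_0$, $\tilde F(t|z)>\tilde F(t|z^*)$ if and only if $F(t|z)<F(t|z^*)$.
\item If $r(z)$ takes exactly two values, the relative risk is not identified for any link. Under (A), the order of the two risks is not identified either.
\end{enumerate}
\end{theorem}

Part 1 imposes no smoothness or tail condition on the competing model $\tilde F$. The constant $\kappa$ cannot be removed, since $\kappa\Psi$ is a link for every $\kappa\in(0,1]$.

Parts 1 and 2 give a dichotomy when, for some $a>0$, the function $\Psi(x)/x^a$ is positive and analytic on $[0,\infty)$. Let $b$ be its value at zero and $\rho$ the first positive power in its Taylor series. The analytic function $\{\Psi(x)/(bx^a)\}^{-\rho/a}$ either has a nonzero term after $1+cx^\rho$, which is (A), or equals $1+cx^\rho$ everywhere. Hence, in this class, {\it a bounded index with three or more values has identified relative risks if and only if the link is not a Dagum link}.

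To see the idea of the proof, take three groups $k=0,1,2$ with distinct indices $r_k$, and rescale $\Lambda$ so that $r_0=1$. Then $F(t|k)=\phi_k\{F(t|0)\}$, where
\begin{equation}\label{eq:phi}
\phi_k(y)=\Psi\{r_k\Psi^{-1}(y)\},\qquad\text{so that}\qquad \phi_1\circ\phi_2=\phi_2\circ\phi_1 .
\end{equation}
The inactivity times give these maps only up to scale factors. We show in Appendix A that any wrong choice of the relative factors destroys the commutation.

\section{Estimation and Inference}

Let $Z\in\{0,1,2\}$, and write $H_k(t)=H(t|k)$. Our target is $\BR^0=(R_1^0,R_2^0)$, where $R_k^0=F(t_0|k)/F(t_0|0)$. Further groups can be handled three at a time. For $n$ independent and identically distributed subjects, let $C_i$ be the censoring time, $G(t)=P(C_i\ge t)$, $Y_i=\min(T_i,C_i,t_0)$ and $\Delta_i=I\{T_i\le\min(C_i,t_0)\}$. We observe
\begin{equation}\label{eq:data}
(Y_i,\ \Delta_i,\ \Delta_iZ_i),\qquad i=1,\dots,n .
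\end{equation}
The group is thus seen only for subjects with an event, and the probabilities $\pi_k=P(Z=k)$ are unknown. With $\hat G$ the left-continuous Kaplan--Meier estimator of $G$, and the weights used by Balmert et al.\ (2020), put
$$\hat H_k(t)=\frac{\sum_i\Delta_iI(Z_i=k,\,Y_i\le t)/\hat G(Y_i)}{\sum_i\Delta_iI(Z_i=k)/\hat G(Y_i)} .$$
If group $k$ has no events, let $\hat H_k$ be uniform on $[0,t_0]$.

Define $f_k=H_k\circ H_0^{-1}$ and $\hat f_k=\hat H_k\circ\hat H_0^{-1}$ on $[0,1]$, where $\hat H_0^{-1}(u)=\inf\{t\ge0:\hat H_0(t)\ge u\}$, and set both equal to one beyond $u=1$. Among the subjects of group $k$ who fail by $t_0$, $f_k(u)$ is the proportion whose inactivity time exceeds $\theta_{1-u|t_0}(0)$. With $p_0=F(t_0|0)$ we have $R_k^0f_k(u)=\phi_k(p_0u)/p_0$ on $[0,1]$. By \eqref{eq:phi}, the function
\begin{equation}\label{eq:D}
D(u;\BR)=R_1f_1\{R_2f_2(u)\}-R_2f_2\{R_1f_1(u)\}
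\end{equation}
vanishes at $\BR=\BR^0$ as long as all the arguments lie in $[0,1]$.

Let $\hat D$ be \eqref{eq:D} with $\hat f_k$ in place of $f_k$. Fix a compact set $\mathcal R\subset(0,\infty)^2$ and $u_0\in(0,1)$, and let $\mathcal R_n\subset\mathcal R$ be a finite grid that comes within $1/n$ of every point of $\mathcal R$. We propose
\begin{equation}\label{eq:est}
\hat\BR=\arg\min_{\BR\in\mathcal R_n}\int_0^{u_0}\hat D(u;\BR)^2\,du ,
\end{equation}
with ties broken by a fixed rule. For inference we use the perturbation method of Jin et al.\ (2001). Each subject receives an independent unit exponential weight, in $\hat G$ as well as in $\hat H_k$, and \eqref{eq:est} is recomputed to give $\BR^*$.

We show in Appendix B that the processes $\sqrt n(\hat f_k-f_k)$ converge jointly to zero-mean Gaussian processes $W_k$. Put $q_k=R_k^0f_k(u)$ and
$$X(u)=R_1^0\{W_1(q_2)+R_2^0f_1'(q_2)W_2(u)\}-R_2^0\{W_2(q_1)+R_1^0f_2'(q_1)W_1(u)\}.$$
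Also let $\BD(u)=\partial D(u;\BR)/\partial\BR$ at $\BR^0$, and $\BB=\int_0^{u_0}\BD(u)\BD(u)^\top du$.

\begin{theorem}\label{th:normal}
Suppose that (i) $C$ is independent of $(T,Z)$, $G(t_0)>0$ and all $\pi_k>0$, (ii) model \eqref{eq:model} holds with three distinct indices and a link that satisfies (A) and has a continuous positive derivative on $(0,\infty)$, and (iii) $\BR^0$ is interior to $\mathcal R$, and $R_kf_k(u_0)<1$ for $k=1,2$ and all $\BR\in\mathcal R$. Then
\begin{enumerate}
\item $\hat\BR\to\BR^0$ in probability, and $\BB$ is nonsingular.
\item $\sqrt n(\hat\BR-\BR^0)$ converges in distribution to the zero-mean normal vector $-\BB^{-1}\int_0^{u_0}\BD(u)X(u)\,du$.
\item Given the data, the law of $\sqrt n(\BR^*-\hat\BR)$ converges weakly, in probability, to the same limit.
\end{enumerate}
\end{theorem}

The last requirement in (iii) holds for all small $u_0$. Uniqueness of the population minimizer and nonsingularity of $\BB$ are proved, not assumed. By part 3, the limiting law can be estimated without estimating the derivatives $f_k'$.

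\section{Optimal Rates under Heavy Censoring}

Quantiles of inactivity time remain estimable when only a small fraction $p$ of the subjects fail before follow-up ends at $t_0$. This is one of their attractions. We now determine how much information on prognosis they retain.

Fix a link $\Psi$ satisfying (A). Fix also a compact set $\mathcal I\subset(0,\infty)^2$ with nonempty interior, such that $1,r_1,r_2$ are distinct for every $(r_1,r_2)\in\mathcal I$. Let $\mathcal P(p)$ consist of the models with $C$ independent of $(T,Z)$ and $F(t|k)=\beta\Psi\{r_k\Lambda(t)\}$, where $r_0=1$ and
$$(r_1,r_2)\in\mathcal I,\qquad \tfrac14\le\beta\le1,\qquad \pi_k\ge\tfrac14,\qquad G(t_0)\ge\tfrac12,\qquad \tfrac p2\le F(t_0|0)\le2p .$$
In \eqref{eq:est}, take a set $\mathcal R$ that omits $(1,1)$ and contains $\{(r_1^a,r_2^a):(r_1,r_2)\in\mathcal I\}$ in its interior. Take $u_0$ with $u_0\max(1,R_1,R_2)<1$ on $\mathcal R$.

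\begin{theorem}\label{th:rate}
Let $\nu_{n,p}=\min\{1,\ (np^{1+2m/a})^{-1/2}\}$. There are positive constants $c_1,c_2,p_*$, depending only on $\Psi$, $\mathcal I$, $\mathcal R$ and $u_0$, such that the following hold for all $n\ge1$ and $0<p\le p_*$.
\begin{enumerate}
\item With the infimum taken over all estimators based on \eqref{eq:data},
$$c_1\nu_{n,p}\ \le\ \inf_{\bar\BR}\sup_{\mathcal P(p)}E|\bar\BR-\BR^0|\ \le\ \sup_{\mathcal P(p)}E|\hat\BR-\BR^0|\ \le\ c_2\nu_{n,p}.$$
\item For every member of $\mathcal P(p)$ there is a transformation model, with its own link and group probabilities, that orders the three risks in the opposite way and whose law for \eqref{eq:data} is within total variation distance $c_2\nu_{n,p}$.
\end{enumerate}
\end{theorem}

The estimators in the lower bound may use the link $\Psi$, whereas the criterion \eqref{eq:est} does not. Knowing the link up to a constant factor therefore does not improve the rate.

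For the Cox link the rate is $(np^5)^{-1/2}$, compared with the usual $(np)^{-1/2}$ when the groups of the survivors are known. The number of events needed for a given precision is larger by a factor of order $p^{-4}$. If $np^5\to0$ and the link is unknown, part 2 shows that even the direction of the effect cannot be learned. In this sense, prognosis drawn from inactivity time alone is highly sensitive to heavy censoring.

\section{Application to Standard Survival Models}

First consider the Cox model with hazard ratios 2 and 3. Up to scale, the maps in \eqref{eq:phi} are
$$g_1(y)=s_1(y-y^2/2),\qquad g_2(y)=s_2(y-y^2+y^3/3),$$
and the true factors are $(s_1,s_2)=(2,3)$. The coefficient of $y^2$ in $g_1\circ g_2-g_2\circ g_1$ vanishes only if $s_2=2s_1-1$. The coefficient of $y^3$ is then $-s_1s_2(s_1-1)(s_1-2)/3$. At the spurious root $s_1=s_2=1$, the coefficient of $y^4$ is $-1/12$. Only the true factors remain.

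Next consider a frailty $V\ge0$ with mean one and finite moments $\mu_j$ of all orders, so that $\Psi(x)=1-Ee^{-xV}$. Here $a=\rho=1$ and
$$x/\Psi(x)=1+\frac{\mu_2}{2}\,x+\frac{3\mu_2^2-2\mu_3}{12}\,x^2+O(x^3).$$
For a gamma frailty with variance $v$, the coefficient of $x^2$ is $(1-v^2)/12$, so $m=2$ unless $v=1$. In general, if (A) fails, then $\Psi$ has the Taylor series of $x/(1+cx)$, which means $\mu_j=j!\,c^{j-1}$. The moment generating function of $V$ is then finite near zero, and $\Psi(x)=x/(1+cx)$ exactly. Among all these frailty models, therefore, only the proportional odds model, possibly with a cured fraction, is not identified.

Finally, let $t_0=1$ and consider, for $k=1,2,3$,
$$F(t|k)=\frac{kt}{1+kt},\qquad \tilde F(t|k)=\frac{(4-k)\,t}{3(1+kt)} .$$
The first is a proportional odds model. The second is a transformation model with index $4-k$, time scale $t/(1+4t)$, and link $x/\{3(1-x)\}$ on $[0,3/5]$. The two models have identical inactivity time distributions. Table 1 shows that the group with the longest lost lifespan has the worst prognosis in one and the best in the other.

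\begin{table}[ht]
\centering
\caption{Two transformation models with the same inactivity times}
\begin{tabular}{lccc}
\hline
 & $k=1$ & $k=2$ & $k=3$\\
\hline
Median inactivity time, both models & $2/3$ & $3/4$ & $4/5$\\
Risk $F(t_0|k)$ & $1/2$ & $2/3$ & $3/4$\\
Risk $\tilde F(t_0|k)$ & $1/2$ & $2/9$ & $1/12$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

The inactivity time is more closely tied to the Cox and accelerated failure time models than its definition suggests. Under (A) or (B), three risk levels let its quantiles determine all relative risks and the years saved by treatment. For Dagum links they do not determine even the direction of an effect. Under (A), the order of departure from a Dagum link gives the exact cost of leaving out the survivors. This cost is high for rare events, so covariates on survivors should be collected whenever possible.

The results rest on the transformation model, and the estimation theory covers categorical covariates under (A). We have not classified all continuous links, and other exceptions exist outside our conditions. For example, with $\Psi(x)=e^{-1/x}$, which gives proportional reversed hazards, adding a positive constant to $1/\Lambda$ changes the relative risks but not $H$. Estimation with continuous covariates, efficient weighting in \eqref{eq:est}, and finite sample performance remain to be studied.

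\bigskip
\begin{center}
{\bf Appendix A: Identification of the Relative Risks}
\end{center}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants, and ``smooth'' for infinitely differentiable. The following lemma is used for all three theorems.

\begin{lemma}\label{lem}
Assume (A), and let $\Br=(r_1,r_2)$ with $1,r_1,r_2$ distinct. For $\Bs\in(0,\infty)^2$ and small $y$, put
$$g_k=(s_k/r_k)^a\phi_k,\qquad K(y;\Bs)=g_1\{g_2(y)\}-g_2\{g_1(y)\}.$$
\begin{enumerate}
\item If $K(y;\Bs)=0$ for all small $y>0$, then $\Bs=\Br$.
\item Let $\Br$ range over a compact set of such pairs, and $\Bs$ over a compact set that omits $(1,1)$. There is $y_*>0$ such that, uniformly in $\Br$, $\Bs$ and $0<y\le y_*$,
$$\Big\{\int_0^1K(yu;\Bs)^2du\Big\}^{1/2}\gtrsim y^{1+m/a}\,|\Bs-\Br| .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi=(\Psi/b)^{1/a}$. It is smooth near zero, with $\Phi'(0)=1$ and
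\begin{equation}\label{eq:Phi}
\Phi(x)^{-\rho}=x^{-\rho}+c+x^{-\rho}\eta(x).
\end{equation}
For $y=bw^a$ we have $g_k(y)=b\,h_k(w)^a$, where $h_k(w)=(s_k/r_k)\Phi\{r_k\Phi^{-1}(w)\}$. Applying \eqref{eq:Phi} at $x=\Phi^{-1}(w)$ and at $r_kx$ gives
\begin{equation}\label{eq:h}
s_k^\rho\,h_k(w)^{-\rho}=w^{-\rho}+c(r_k^\rho-1)+\zeta_k(w),\qquad \zeta_k(w)=x^{-\rho}\{\eta(r_kx)-\eta(x)\}.
\end{equation}
Here $\zeta_k(w)$ is $w^{m-\rho}$ times a smooth function whose value at zero is $\gamma(r_k^m-1)$. Define
\begin{align*}
V(w;\Bs)&=(s_1s_2)^\rho\big[h_1\{h_2(w)\}^{-\rho}-h_2\{h_1(w)\}^{-\rho}\big],\\
d_j(\Bs)&=(r_1^j-1)(s_2^j-1)-(r_2^j-1)(s_1^j-1).
\end{align*}
Both compositions equal $s_1s_2w\{1+O(w)\}$. The mean value theorem for the power $-a/\rho$ therefore gives
\begin{equation}\label{eq:KV}
|K(y;\Bs)|\asymp y\,w^\rho\,|V(w;\Bs)|
\end{equation}
for small $w$, uniformly for $\Br$ and $\Bs$ in compact sets. Using \eqref{eq:h} twice in each composition, we obtain the exact formula
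\begin{equation}\label{eq:Vexact}
V(w;\Bs)=c\,d_\rho(\Bs)+\big[s_2^\rho\zeta_1\{h_2(w)\}-\zeta_1(w)\big]-\big[s_1^\rho\zeta_2\{h_1(w)\}-\zeta_2(w)\big].
\end{equation}
Thus $V=c\,d_\rho+w^{m-\rho}V_1$, where $V_1$ is jointly smooth in $(w,\Bs,\Br)$ and $V_1(0;\Bs)=\gamma d_m(\Bs)$. At $\Bs=\Br$ the maps commute and $d_\rho=0$, so $V_1(w;\Br)=0$ for all small $w$. Bounding the mixed derivatives of $V_1$ in $w$ and $\Bs$ yields
\begin{equation}\label{eq:V}
V(w;\Bs)=c\,d_\rho(\Bs)+\gamma\,d_m(\Bs)\,w^{m-\rho}+O(|\Bs-\Br|\,w^{m-\rho+1}).
\end{equation}

We next find the common zeros of $d_\rho$ and $d_m$. Put $r_0=s_0=1$, $v_k=r_k^\rho$ and $q=m/\rho>1$. The equations $d_\rho=d_m=0$ say that, for some constants $A$ and $A_1$,
$$s_k^\rho=Av_k+1-A,\qquad (Av_k+1-A)^q=A_1v_k^q+1-A_1,\qquad k=0,1,2.$$
The function $Av+1-A$ is positive on the interval spanned by the $v_k$. By Rolle's theorem, the equation
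$$A\{A+(1-A)/v\}^{q-1}=A_1$$
has two solutions in that interval. Its left side is strictly monotone unless $A=1$ or $A=0$. Hence $\Bs=\Br$ or $\Bs=(1,1)$.

At $\Bs=(1,1)$, equation \eqref{eq:h} gives $h_k(w)-w\sim-(c/\rho)(r_k^\rho-1)w^{\rho+1}$. We also have $\zeta_k'(w)\sim\gamma(m-\rho)(r_k^m-1)w^{m-\rho-1}$. By \eqref{eq:Vexact} and the mean value theorem,
$$w^{-m}V(w;\Bs)\to-\frac{c\gamma(m-\rho)}{\rho}\big\{(r_1^m-1)(r_2^\rho-1)-(r_2^m-1)(r_1^\rho-1)\big\}.$$
The limit is nonzero, because the three points $(v_k,v_k^q)$ lie on a strictly convex curve and are not collinear. Together with \eqref{eq:KV} and \eqref{eq:V}, this proves part 1.

At $\Bs=\Br$, the gradient of $d_j$ with respect to $(\log s_1,\log s_2)$ is
$$j(r_1r_2)^j\,\big(r_2^{-j}-1,\ 1-r_1^{-j}\big).$$
The gradients for $j=\rho$ and $j=m$ are linearly independent, because the three points $(v_k^{-1},v_k^{-q})$ are not collinear. On the compact sets of part 2, the only common zero is $\Bs=\Br$. It follows by compactness that
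\begin{equation}\label{eq:d}
|d_\rho(\Bs)|+|d_m(\Bs)|\gtrsim|\Bs-\Br| .
\end{equation}
Replacing $y$ by $yu$ replaces $w$ by $wu^{1/a}$, and the functions $u^{1+\rho/a}$ and $u^{1+m/a}$ are linearly independent in $L^2[0,1]$. By \eqref{eq:KV} and \eqref{eq:V}, the norm in part 2 is at least
$$y\big\{c_3(|d_\rho|w^\rho+|d_m|w^m)-c_4|\Bs-\Br|w^{m+1}\big\}$$
for positive constants $c_3$ and $c_4$. For small $w$, part 2 now follows from \eqref{eq:d}.
\end{proof}

\noindent{\it Proof of Theorem \ref{th:id}, part 1.}
Equality of the inactivity quantiles means that $\tilde F(t|z)=\kappa(z)F(t|z)$ for a positive function $\kappa$. It suffices to show that $\kappa$ is constant on any three covariate values with distinct indices. Indeed, two values with different indices belong to such a triple, and two with the same index can both be compared with a third.

Label the three values $0,1,2$ so that $\kappa(0)$ is the largest, and rescale so that $r_0=1$. Put $\alpha_k=\kappa(k)/\kappa(0)\le1$ and $g_k=\alpha_k\phi_k$. The maps $\tilde\phi_k$ defined by \eqref{eq:phi} for the model $\tilde F$ commute. They satisfy $\tilde\phi_k\{\kappa(0)y\}=\kappa(0)g_k(y)$ for $y\le F(t_0|0)$. Therefore
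\begin{equation}\label{eq:comm}
g_1\{g_2(y)\}=g_2\{g_1(y)\}\qquad\text{for all small }y>0 .
\end{equation}
Under (A), Lemma \ref{lem} with $s_k=\alpha_k^{1/a}r_k$ gives $\alpha_1=\alpha_2=1$.

Under (B), let $M=\Psi(\infty)$. Each $\phi_k$ is an increasing analytic diffeomorphism of $(0,M)$ without fixed points. Since $\alpha_k\le1$, each $g_k$ maps $(0,M)$ into itself, so \eqref{eq:comm} extends to all of $(0,M)$ by analyticity. If $\alpha_1=1>\alpha_2$, letting $y\uparrow M$ gives $\phi_1(\alpha_2M)=\alpha_2M$, which is impossible. The case $\alpha_2=1>\alpha_1$ is symmetric.

If both $\alpha_k$ are less than one, subtract each side of \eqref{eq:comm} from its limit at $M$. As $y\uparrow M$, this gives
$$\alpha_2\,g_1'(\alpha_2M)\{M-\phi_2(y)\}\sim\alpha_1\,g_2'(\alpha_1M)\{M-\phi_1(y)\},$$
where both derivatives are positive and finite. Let $q>1$ be the ratio of the larger of $r_1,r_2$ to the smaller. Then $\{M-\Psi(qx)\}/\{M-\Psi(x)\}$ has a positive limit as $x\to\infty$. Hence $M-\Psi(q^l)\ge\epsilon^l$ for some $\epsilon>0$ and all large integers $l$. This contradicts Markov's inequality for the $j$th moment when $q^j\epsilon>1$. So $\alpha_1=\alpha_2=1$. \qed

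\medskip
\noindent{\it Proof of part 2.}
Here $F=b\,r^a(\Lambda^{-\rho}+cr^\rho)^{-a/\rho}$. Choose $L>\sup r^\rho$ with $1+cL\Lambda(t_0)^\rho>0$, and put
\begin{equation}\label{eq:twin}
\tilde r^\rho=L-r^\rho,\qquad \tilde\Lambda^{-\rho}=\Lambda^{-\rho}+cL,\qquad \tilde\Psi(x)=\tilde b\,(x^{-\rho}-c)^{-a/\rho}.
\end{equation}
Since $\tilde\Lambda^{-\rho}-c\tilde r^\rho=\Lambda^{-\rho}+cr^\rho$, we have
$$\tilde F=\tilde\Psi(\tilde r\tilde\Lambda)=\tilde b\,\tilde r^a(\Lambda^{-\rho}+cr^\rho)^{-a/\rho}.$$
This is $F$ times a function of $z$. For small $\tilde b$ it is bounded by $1/2$, so $\tilde\Psi$ can be continued beyond the range of $\tilde r\tilde\Lambda$ to a link. As $\tilde r$ is strictly decreasing in $r$, the order of risks is reversed. \qed

\medskip
\noindent{\it Proof of part 3.}
We use the classical construction of a solution to Schr\"oder's equation. Let $\tilde F_0$ and $\tilde F_1$ be continuous, strictly increasing and zero at the origin, with $\tilde F_1<\tilde F_0<1$ on $(0,t_0]$. Put $g=\tilde F_1\circ\tilde F_0^{-1}$ and $y_0=\tilde F_0(t_0)$. The iterates of $y_0$ under $g$ decrease to zero. Take an increasing homeomorphism $\sigma$ from $[g(y_0),y_0]$ onto $[1/2,1]$, and extend it to $[0,y_0]$ by $\sigma\circ g=\sigma/2$. Then $(\tilde F_0,\tilde F_1)$ is a transformation model with link $\sigma^{-1}$ on $[0,1]$, time scale $\sigma\circ\tilde F_0$, and indices $1$ and $1/2$.

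Let $F_1<F_0$ be the two true distribution functions. The construction applies to $(F_0,\alpha F_1)$ for every $\alpha\in(0,1)$, so the relative risk is not identified. Under (A), $F_0/F_1$ is bounded on $(0,t_0]$. The construction then also applies to $(F_1,\alpha F_0)$ for small $\alpha$, which reverses the order. \qed

\bigskip
\begin{center}
{\bf Appendix B: Asymptotic Normality of $\hat\BR$ and Validity of the Perturbation Method}
\end{center}

Let $\|\cdot\|$ be the norm of $L^2[0,u_0]$. For $\BR\in\mathcal R$, put $s_k=r_k(R_k/R_k^0)^{1/a}$, so that $|\Bs-\Br|\asymp|\BR-\BR^0|$. By (iii), $D(u;\BR)=K(p_0u;\Bs)/p_0$ for $u\le u_0$. When $\Bs$ stays away from $(1,1)$, part 2 of Lemma \ref{lem} and a change of variable give
\begin{equation}\label{eq:Dlow}
\|D(\cdot;\BR)\|\gtrsim(y/p_0)^{3/2}\,y^{m/a}\,|\BR-\BR^0|,\qquad y=\min(y_*,p_0u_0).
\end{equation}
This applies in a neighborhood of $\BR^0$. Elsewhere $\|D(\cdot;\BR)\|$ is continuous, and it is positive by part 1 of the lemma. Hence, for the fixed model,
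\begin{equation}\label{eq:sep}
\|D(\cdot;\BR)\|\gtrsim|\BR-\BR^0|\qquad\text{on }\mathcal R .
\end{equation}
Under (ii), $\phi_k'(y)\to r_k^a$ as $y\downarrow0$, so $f_k$ is continuously differentiable on $[0,1]$. Thus $D$ is differentiable in $\BR$, uniformly in $u$. By \eqref{eq:sep}, $\|\BD^\top\Bv\|\gtrsim|\Bv|$ for all $\Bv\in\mathbb R^2$, and $\BB$ is nonsingular.

The $\hat H_k$ are obtained from empirical subdistribution functions by integration, product integration and division. The denominators have positive limits because $P\{\min(T,C)\ge t_0\}>0$ and $\pi_k>0$. These operations are Hadamard differentiable (van der Vaart and Wellner, 1996, Lemmas 3.9.17 and 3.9.30). Hence the processes $\mathbb H_{k,n}=\sqrt n(\hat H_k-H_k)$ converge jointly, in the supremum norm, to zero-mean Gaussian processes $\mathbb H_k$. Their paths are continuous because the $H_k$ are continuous.

A strictly increasing change of time does not alter $\hat f_k$, so we may take $H_0(u)=u$ and $H_k=f_k$. The jumps of $\hat H_0$ are uniformly $o_p(n^{-1/2})$. Asymptotic equicontinuity then gives, uniformly on $[0,1]$,
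$$\sqrt n\{\hat H_0^{-1}(u)-u\}=-\mathbb H_{0,n}(u)+o_p(1),\qquad \sqrt n(\hat f_k-f_k)=\mathbb H_{k,n}-f_k'\mathbb H_{0,n}+o_p(1).$$
Thus $W_k=\mathbb H_k-f_k'\mathbb H_0$. The same expansion, applied to the two compositions in \eqref{eq:D}, shows that $X_n(u;\BR)=\sqrt n(\hat D-D)(u;\BR)$ converges weakly, in the supremum norm on $[0,u_0]\times\mathcal R$, to a process with continuous paths. At $\BR^0$ this process is $X(u)$.

Comparing $\hat\BR$ with the grid point nearest to $\BR^0$ gives
\begin{equation}\label{eq:basic}
\|D(\cdot;\hat\BR)\|\le2\sup_{u,\BR}|\hat D-D|+O(1/n).
\end{equation}
By \eqref{eq:sep}, $\hat\BR-\BR^0=O_p(n^{-1/2})$, which completes part 1. Uniformly in $u$ and in bounded $\Bv$,
$$\sqrt n\,\hat D(u;\BR^0+\Bv/\sqrt n)=X_n(u;\BR^0)+\BD(u)^\top\Bv+o_p(1).$$
Put $\Bv_n=-\BB^{-1}\int_0^{u_0}\BD(u)X_n(u;\BR^0)\,du$. The squared norm of the last display is $(\Bv-\Bv_n)^\top\BB(\Bv-\Bv_n)+o_p(1)$, plus a term free of $\Bv$. On the scale of $\Bv$, the grid has mesh at most $n^{-1/2}$. Therefore $\sqrt n(\hat\BR-\BR^0)=\Bv_n+o_p(1)$, which proves part 2.

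We have shown that $\sqrt n(\hat\BR-\BR^0)=\mathcal L\{\sqrt n(\hat H-H)\}+o_p(1)$ for a fixed continuous linear map $\mathcal L$. Let $H^*$ denote the perturbed estimators. They are unchanged when the exponential weights are divided by their mean. By the exchangeable bootstrap theorem and the bootstrap delta method (van der Vaart and Wellner, 1996, Theorems 3.6.13 and 3.9.11), $\sqrt n(H^*-\hat H)$ converges conditionally, in probability, to $(\mathbb H_0,\mathbb H_1,\mathbb H_2)$. In particular, $\sqrt n(H^*-H)$ converges unconditionally to a process with continuous paths, and the argument above applies to $\BR^*$. Subtracting the two expansions gives
$$\sqrt n(\BR^*-\hat\BR)=\mathcal L\{\sqrt n(H^*-\hat H)\}+o_p(1),$$
and part 3 follows. \qed

\bigskip
\begin{center}
{\bf Appendix C: Minimax Rate under Heavy Censoring}
\end{center}

Put $\tau=\Lambda(t_0)$, so that $\tau^a\asymp p$. All constants below are uniform over $\mathcal P(p)$, $n$ and small $p$.

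\medskip
\noindent{\it Upper bound.}
The quantities $H_k$, $\BR^0$ and $D$ do not depend on $\beta$, so we may compute them with $p_0=\Psi(\tau)\asymp p$. As $p\to0$, we have $R_k^0\to r_k^a$ and $f_k'\to1$ on $[0,1]$, uniformly. For small $p$, therefore, $\BR^0\in\mathcal R$, the $f_k$ are uniformly Lipschitz, $R_kf_k(u_0)<1$ on $\mathcal R$, and $\Bs$ stays in a compact set that omits $(1,1)$. By \eqref{eq:Dlow} with $y=p_0u_0$,
\begin{equation}\label{eq:sepp}
\|D(\cdot;\BR)\|\gtrsim p^{m/a}|\BR-\BR^0|\qquad\text{on }\mathcal R .
\end{equation}
Let $e_n=\max_k\sup_t|\hat H_k-H_k|$. Then $|H_0\{\hat H_0^{-1}(u)\}-u|\le e_n$. The Lipschitz property gives $\sup|\hat f_k-f_k|\lesssim e_n$, and hence $\sup|\hat D-D|\lesssim e_n$. By \eqref{eq:basic} and \eqref{eq:sepp},
$$|\hat\BR-\BR^0|\lesssim p^{-m/a}(e_n+1/n).$$
Since $\mathcal R$ is bounded, it remains to show that $Ee_n\lesssim(np)^{-1/2}$.

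Let $U_k(t)=n^{-1}\sum_i\Delta_iI(Z_i=k,\,Y_i\le t)/G(Y_i)$, whose mean is $\pi_kF(t|k)$. The summands form a VC class with an envelope of second moment $O(p)$. Therefore $E\sup_t|U_k-EU_k|\lesssim(p/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Moreover,
$$\sup_t\Big|\frac{U_k(t)}{U_k(t_0)}-H_k(t)\Big|\le\frac{2\sup_t|U_k-EU_k|}{\pi_kF(t_0|k)},$$
and the right side has expectation $O\{(np)^{-1/2}\}$. If group $k$ has no events, the right side equals 2 and bounds the error of $\hat H_k$ directly.

Let $e_n'=\sup_{t\le t_0}|\hat G-G|$. If $e_n'\le1/4$, replacing $G$ by $\hat G$ multiplies each weight by a factor $1+O(e_n')$ that is at least $2/3$. It thus changes $U_k(t)/U_k(t_0)$ by $O(e_n')$. The same bound is trivial if $e_n'>1/4$. The inequality of Bitouz\'e et al.\ (1999), applied to the censoring distribution, gives
$$P\{\sqrt n\,P(T>t_0)\,e_n'>x\}\le2.5\exp(-2x^2+c_0x)$$
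for an absolute constant $c_0$. Hence $Ee_n'\lesssim n^{-1/2}$, and the upper bound follows.

\medskip
\noindent{\it Comparison of two models.}
Write $x=\Lambda(t)$. Suppose that a second model has the same censoring distribution and satisfies
\begin{equation}\label{eq:close}
\tilde F(t|k)=\kappa_kF(t|k)\{1+\epsilon x^mJ_k(x)\},\qquad \tilde\pi_k\tilde F(t_0|k)=\pi_kF(t_0|k),
\end{equation}
where the $\kappa_k$ are constants, $0<\epsilon\le1$, and $J_k$ and $J_k'$ are uniformly bounded. Since $\Psi(x)/\{x\Psi'(x)\}\to1/a$ as $x\downarrow0$, differentiation in $x$ gives $d\tilde H_k/dH_k=1+O(\epsilon\tau^m)$.

Without censoring, the likelihood ratio of one observation is thus $1+O(\epsilon\tau^m)$ on $\{T\le t_0\}$, which has probability $O(p)$. Otherwise it is exactly one. The chi-squared divergence is therefore $O(\epsilon^2p^{1+2m/a})$, and it bounds the Kullback--Leibler divergence. Independent censoring cannot increase the latter. By Pinsker's inequality, the total variation distance between the two laws of \eqref{eq:data} is
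\begin{equation}\label{eq:tv}
O\{\epsilon\,(np^{1+2m/a})^{1/2}\}.
\end{equation}

\medskip
\noindent{\it Lower bound.}
Start from a model with $\Br$ a fixed interior point of $\mathcal I$, $\beta=1/2$, $\pi_k=1/3$ and $F(t_0|0)=p$. For small $\epsilon>0$ and $k=0,1,2$, put
$$\tilde r_k^\rho=r_k^\rho+\epsilon,\qquad \tilde\Lambda=x(1-c\epsilon x^\rho)^{-1/\rho},\qquad \tilde F(t|k)=\tilde\beta\,\Psi(\tilde r_k\tilde\Lambda).$$
By \eqref{eq:Phi},
$$(\tilde r_kx)^\rho\,\Phi(\tilde r_k\tilde\Lambda)^{-\rho}=1+cr_k^\rho x^\rho+(1-c\epsilon x^\rho)\,\eta(\tilde r_k\tilde\Lambda).$$
Only the last term on the right depends on $\epsilon$, and it is $x^m$ times a smooth function of $(x,\epsilon)$. So the first relation in \eqref{eq:close} holds, with $\kappa_k=(\tilde\beta/\beta)(\tilde r_k/r_k)^a$. Define $\tilde\pi_k$ by the second relation, and choose $\tilde\beta$ so that the $\tilde\pi_k$ sum to one. Then $\tilde\beta=1/2+O(\epsilon)$ and $\tilde\pi_k=1/3+O(\epsilon)$. After dividing the indices by $\tilde r_0$ and multiplying $\tilde\Lambda$ by $\tilde r_0$, we see that the new model belongs to $\mathcal P(p)$ for all $\epsilon$ below a fixed constant.

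Its relative risk satisfies
$$\frac{\tilde R_1}{R_1^0}=\Big(\frac{1+\epsilon r_1^{-\rho}}{1+\epsilon}\Big)^{a/\rho}\{1+O(\epsilon\tau^m)\}.$$
As $r_1\ne1$, we have $|\tilde R_1-R_1^0|\gtrsim\epsilon$ for small $p$. Take $\epsilon$ to be a small constant times $\nu_{n,p}$, so that \eqref{eq:tv} is at most $1/2$. By the triangle inequality, the expected errors of any estimator under the two models then add up to at least $|\tilde R_1-R_1^0|/2$. This completes part 1.

\medskip
\noindent{\it Reversal of the order.}
Given a member of $\mathcal P(p)$, define $\tilde F$ by \eqref{eq:twin}, with $a$, $c$ and $\rho$ from (A) and $L=1+\max_kr_k^\rho$. This is possible for small $p$, and it reverses the order of the risks. Up to a constant depending on $k$,
$$\frac{\tilde F(t|k)}{F(t|k)}\ \propto\ \Big\{1+\frac{\eta(r_kx)}{1+cr_k^\rho x^\rho}\Big\}^{a/\rho},$$
so the first relation in \eqref{eq:close} holds with $\epsilon=1$. Define $\tilde\pi_k$ by the second relation, and choose $\tilde b$ so that they sum to one. Then $\tilde b$ is bounded, so $\tilde F(t_0|k)=O(p)<1$ and $\tilde\Psi$ can be continued to a link. Part 2 follows from \eqref{eq:tv}. \qed

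\section*{References}
\begin{small}
\begin{description}
\item Andersen, P. K. (2013). Decomposition of number of life years lost according to causes of death. {\it Statistics in Medicine} 32, 5278--5285.
\item Balmert, L. and Jeong, J.-H. (2017). Nonparametric inference on quantile lost lifespan. {\it Biometrics} 73, 252--259.
\item Balmert, L. C., Li, R., Peng, L. and Jeong, J.-H. (2020). Quantile regression on inactivity time. arXiv:2004.06022.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. {\it Annales de l'Institut Henri Poincar\'e B} 35, 735--763.
\item Dagum, C. (1977). A new model of personal income distribution: specification and estimation. {\it \'Economie Appliqu\'ee} 30, 413--437.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Review of Economic Studies} 49, 403--409.
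\item Finkelstein, D. M., Moore, D. F. and Schoenfeld, D. A. (1993). A proportional hazards model for truncated AIDS data. {\it Biometrics} 49, 731--740.
\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. {\it Econometrica} 64, 103--137.
\item Jin, Z., Ying, Z. and Wei, L. J. (2001). A simple resampling method by perturbing the minimand. {\it Biometrika} 88, 381--390.
\item Kalbfleisch, J. D. and Lawless, J. F. (1991). Regression models for right truncated data with applications to AIDS incubation times and reporting lags. {\it Statistica Sinica} 1, 19--32.
\item Lagakos, S. W., Barraj, L. M. and De Gruttola, V. (1988). Nonparametric analysis of truncated survival data, with application to AIDS. {\it Biometrika} 75, 515--523.
\item Levine, M. V. (1970). Transformations that render curves parallel. {\it Journal of Mathematical Psychology} 7, 410--443.
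\item Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. {\it Econometrica} 70, 765--779.
\item Lundberg, A. (1977). On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$. {\it Aequationes Mathematicae} 16, 21--30.
\item Nanda, A. K., Singh, H., Misra, N. and Paul, P. (2003). Reliability properties of reversed residual lifetime. {\it Communications in Statistics, Theory and Methods} 32, 2031--2042.
\item Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. {\it Review of Economic Studies} 57, 167--181.
\item Vakulenko-Lagun, B., Mandel, M. and Betensky, R. A. (2020). Inverse probability weighting methods for Cox regression with right-truncated data. {\it Biometrics} 76, 484--495.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. {\it Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}.
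\item Zilberstein, I., Anagnostides, I., Kilic, A. and Sandholm, T. (2026). Efficient learning of survival analysis models under outcome-dependent truncation and censoring. arXiv:2610.12538.
\end{description}
\end{small}

\end{document}
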